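# On approximate realisations of dynamical structure functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal order of a dynamical structure function counts the states that a network must contain, but an arbitrarily small error can make this count arbitrarily large. For transfer functions the remedy is Hankel-norm theory. This paper develops a counterpart for dynamical structure functions that remain stable when any set of measured states is clamped. Clamp each of the $p$ measured states with probability one half, and let $r$ be the expected number of Hankel singular values of the resulting transfer function that exceed a threshold. We show that a) every sufficiently accurate network has at least $p/2+r$ states; b) some accurate, stable network has at most $p+4r$ states, and the constant 4 is sharp. The two accuracies differ by a factor polynomial in $p$, the degree and a gain bound. A randomised algorithm finds a network of at most four times the optimal order, with the same loss of accuracy. When finitely many Markov parameters are to be matched exactly, the analogous bounds hold without any stability assumption.

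## 1 INTRODUCTION

Most networks are observed at only some of their nodes. A basic question about such a network is how many further states are needed to explain what is observed. For a biochemical pathway, the answer indicates how much of the mechanism is still unknown.

Consider a linear network with $p$ measured states $y$, hidden states $z$ and $m$ inputs $u$,

$$
\begin{bmatrix}\dot y\\ \dot z\end{bmatrix}=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}\begin{bmatrix}y\\ z\end{bmatrix}+\begin{bmatrix}B_1\\B_2\end{bmatrix}u. \tag{1}
$$

Its dynamical structure function (DSF) $[Q,P]$ expresses each measured state in terms of the other measured states and the inputs. Counting hidden states from data by this route involves three problems.

First, the DSF has to be identified. Gonçalves and Warnick [1] gave conditions under which this is possible, and noisy data were treated in [2].

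Second, the DSF has to be realised. Yuan, Glover and Gonçalves [3] reduced minimal realisation to the choice of a diagonal multiplier that minimises a McMillan degree, and proposed an algorithm for simple poles; see also [4]. They also showed that a DSF can require more states than its transfer function. The algorithm relies on exact pole-zero cancellations, which an estimated DSF will not have.

Third, therefore, one needs the least order of a network whose DSF is *close* to the given one. This is the subject of the present paper. For a transfer function the corresponding question is answered by Hankel singular values [5, 6]. Neither obvious use of that theory works here. The transfer function of the network can miss almost all the necessary states (Example 1), while the matrix $[Q,P]$ can overcount them by a factor close to $p$ (Example 2). Structure-preserving model reduction [7, 8] produces reduced networks, but to our knowledge it does not compare their order with the least possible one.

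The approach taken here uses the transfer functions obtained by *clamping* some measured states, that is, by prescribing them as inputs. The contributions are:

a) for DSFs that remain stable under clamping, the Hankel singular values of a randomly clamped network determine the least order within a factor of four, up to a polynomial change of accuracy (Theorem 1);

b) for the same class, given a gain bound, an algorithm made of standard state-space computations attains this guarantee (Theorem 2);

c) for arbitrary DSFs, the same two bounds hold for the exact matching of finitely many Markov parameters (Theorem 3).

The proofs use the diagonal multiplier of [3], frequency-weighted Hankel-norm approximation [9] and relative-error truncation [10, 11]. The leave-one-out average in eq. (13) is the device of the sampling lemma [12], which is used for matrix approximation in [13]. A factor of four for a uniformly random subset also occurs in submodular maximisation [14].

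We use the following notation. Transfer matrices are real and rational. Such a matrix is *stable* (*anti-stable*) if it is proper and all its poles lie in the open left (right) half-plane. It is *bistable* if it and its inverse are stable. $RL_\infty$ is the set of proper matrices without imaginary poles, $\|F\|$ is the supremum norm on the imaginary axis, $\deg F$ is the McMillan degree, and $F^*(s)=F(-s)^T$. Signals have the $L^2$ norm. $L^2_-$ and $L^2_+$ consist of the signals supported in the past and in the future, and $\pi_\pm$ are the orthogonal projections onto them.

## 2 DYNAMICAL STRUCTURE FUNCTIONS AND CLAMPING

### 2.1 Definitions

For the system (1), put

$$[W,V]=[A_{11},B_1]+A_{12}(sI-A_{22})^{-1}[A_{21},B_2],$$

and let $R$ be the diagonal part of $W$. The DSF is $[Q,P]=(sI-R)^{-1}[W-R,V]$. It is strictly proper and $Q$ has zero diagonal. The *order* of (1) is the total number of states. It is convenient to work with

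$$H=[I-Q,\,-P].$$

Thus $H$ is obtained from $[sI-W,-V]$ by dividing each row by its diagonal entry. The propositions of this section are proved in Appendix A.

**Proposition 1.** *Let $F=[I,0]+C_0(sI-A_0)^{-1}B_0$ be $p\times(p+m)$, with $A_0$ of size $k$. The network*

$$A_{22}=A_0,\quad [A_{21},B_2]=B_0,\quad A_{12}=-C_0(A_0+I),\quad [A_{11},B_1]=-[I,0]-C_0B_0$$

*has order $p+k$ and satisfies $[sI-W,-V]=(s+1)F$. Its matrix $H$ is obtained by dividing each row of $F$ by its diagonal entry.*

In particular, every strictly proper $[Q,P]$ with zero diagonal in $Q$ is a DSF.

### 2.2 Clamped transfer functions

Index the columns of $H$ by $\mathcal Y=\{1,\dots,p\}$ and $\mathcal U=\{p+1,\dots,p+m\}$. For $S\subseteq\mathcal Y$, let $S^c$ be its complement in $\mathcal Y\cup\mathcal U$. Write $H_i$ for row $i$, $H_S$ for the rows in $S$, and $H_{SS}$, $H_{SS^c}$ for the two column blocks of $H_S$.

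**Definition 1.** The *clamped transfer function* of $S$ is

$$G_S=-H_{SS}^{-1}H_{SS^c}.$$

It maps the inputs and the measured states outside $S$ to the measured states in $S$. The usual transfer function is $G_{\mathcal Y}$, and $G_\emptyset$ is the empty matrix, of degree zero.

**Proposition 2.** *If $[Q,P]$ has a realisation of order $n$, then $\deg G_S\le n-p+|S|$ for every $S$.*

**Assumption 1.** $H$ and all the matrices $H_{SS}^{-1}$, $S\subseteq\mathcal Y$, are stable. The number $\gamma\ge1$ is an upper bound on their norms.

We call the network (1) *stable under clamping* if, for every $S\subseteq\mathcal Y$, the principal submatrix of its state matrix on $S$ and the hidden states is Hurwitz.

**Proposition 3.** *Assumption 1 holds, for some $\gamma$, in each of the following cases.*

1. *The DSF has a realisation that is stable under clamping. This includes every network with a diagonal quadratic Lyapunov function, and hence every network with a Hurwitz Metzler matrix.*
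2. *The DSF is stable and $\|Q\|<1$.*
3. *The DSF is stable and lies within $1/(2\gamma_0)$ of one that satisfies Assumption 1 with bound $\gamma_0$. In this case one can take $\gamma=2\gamma_0$.*

### 2.3 Hankel operators

For $F\in RL_\infty$, the Hankel operator is $\Gamma_Fw=\pi_+Fw$, $w\in L^2_-$. Its singular values are the Hankel singular values of $F$. Its rank, written $\deg_+F$, is the degree of the stable part of $F$. Stable matrices preserve $L^2_+$ and anti-stable ones preserve $L^2_-$. We use four known facts, all of which can be found in [11].

**(F1)** $\|\Gamma_F\|\le\|F\|$, and $\deg_+$ of a sum or product is at most the sum of the $\deg_+$ of its terms.

**(F2)** If $\Phi=\Phi^*\in RL_\infty$ is positive definite on the imaginary axis and at infinity, then $\Phi=\Omega^*\Omega$ with $\Omega$ and $\Omega^{-1}$ anti-stable and of degree at most $\deg_+\Phi$.

**(F3)** (Glover [6].) If $F\in RL_\infty$ has $k$ Hankel singular values greater than $t>0$, there is $\hat F\in RL_\infty$ with $\deg_+\hat F\le k$ and $\|F-\hat F\|\le t$.

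**(F4)** (Relative-error truncation [10], [11, Chapter 7].) Let $M=I+C(sI-A)^{-1}B$ be bistable, with a minimal realisation. Let $\nu_1\ge\nu_2\ge\cdots$ be the singular values of the operator

$$v\mapsto M^{-1}\pi_+Mv,\qquad v\in L^2_-.$$

Their squares are the eigenvalues of the product of the controllability Gramian of $(A,B)$ and the observability Gramian of $(C,A-BC)$. Balance these two Gramians and keep the states with $\nu_j>t$. The resulting $\hat M$ is bistable, has $\hat M(\infty)=I$, and satisfies

$$\|M^{-1}\hat M-I\|\le\prod_{\nu_j\le t}\Big(\nu_j+\sqrt{1+\nu_j^2}\Big)^2-1\le e^{2t\deg M}-1 .$$

## 3 PROBLEM FORMULATION

Let a nonzero DSF be given, and put $N=\deg[Q,P]$. Adding a small term of high degree to one entry makes the exact minimal order large, by Proposition 2. We therefore allow a tolerance.

**Problem 1** [Approximate realisation]. Given $\delta>0$, find the least order $n(\delta)$ of a network (1) whose DSF $[\hat Q,\hat P]$ satisfies

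$$\|[Q,P]-[\hat Q,\hat P]\|\le\delta ,$$

and construct such a network.

The competing networks are unrestricted. They need not be stable, and their hidden states may be shared among the measured states in any way.

**Definition 2.** Let $r_S(\varepsilon)$ be the number of Hankel singular values of $G_S$ that exceed $\varepsilon$, and let

$$r(\varepsilon)=2^{-p}\sum_{S\subseteq\mathcal Y}r_S(\varepsilon).$$

**Theorem 1.** *Let Assumption 1 hold, and put $K=10^4\gamma^{12}p^{5/2}N$.*

*a) If $0<\delta\le1/(2\gamma)$, then $n(\delta)\ge p-|S|+r_S(3\gamma^3\delta)$ for every $S$. In particular,*

$$n(\delta)\ge p/2+r(3\gamma^3\delta).$$

*b) If $0<\varepsilon\le1/K$, then*

$$n(K\varepsilon)\le p+4\,r(\varepsilon),$$

*and this bound is met by a network that is stable under clamping.*

**Proof of a).** Let $\hat H$ and $\hat G_S$ belong to a network of order $n$ with $\|\hat H-H\|\le\delta$. Then $\|\hat H_{SS}^{-1}\|\le2\gamma$ and $\|G_S\|\le\gamma^2$. With the columns ordered as $S,S^c$,

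$$\hat G_S-G_S=-\hat H_{SS}^{-1}(\hat H_S-H_S)\begin{bmatrix}G_S\\ I\end{bmatrix},\qquad\text{so}\qquad\|\hat G_S-G_S\|\le3\gamma^3\delta. \tag{2}$$

By Proposition 2 and (F1), $\Gamma_{G_S}$ is within $3\gamma^3\delta$ of an operator of rank at most $n-p+|S|$. This proves the first inequality. The second is its average over $S$. $\square$

Part b) is proved in Section 4.1.

**Remark 1.** Suppose that each of the $2^p$ clamping experiments can be fitted within $\varepsilon$ by its own model of order $k$, with no relation between these models. If $K\varepsilon\le1/(2\gamma)$, then part b) and eq. (2) give a single network, with at most $4k$ hidden states, that fits all the experiments within $3\gamma^3K\varepsilon$.

## 4 MAIN ALGORITHM FOR OBTAINING AN APPROXIMATE REALISATION OF $[Q,P]$

### 4.1 Analysis

By Proposition 1, we need a diagonal multiplier that brings $H$ close to a matrix of low degree. We split the measured states into two groups and choose the multiplier of each row by comparing that row with the opposite group. Lemmas 1 and 2 bound what the comparison leaves unexplained. Lemma 3 bounds the part that is shared, and Lemma 4 leads to a stable approximation.

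Throughout this subsection Assumption 1 holds and $0<\varepsilon\le1/K$. Put

$$\eta=\frac1{2\gamma^2\sqrt p},\qquad\rho=\frac1{\sqrt{1+\eta^2}}.$$

Since $\eta^2\le1/4$,

$$1-\rho\ge\frac{1-\rho^2}{2}=\frac{\eta^2}{2(1+\eta^2)}\ge\frac1{10\gamma^4p}. \tag{3}$$

For $S\subseteq\mathcal Y$, use (F2) to write

$$\Omega_S^*\Omega_S=\rho^2(H_S^*H_S+\varepsilon^2I), \tag{4}$$

where $\Omega_S$ and $\Omega_S^{-1}$ are anti-stable and of degree at most $N$. For $i\in S$, let $\kappa_i(S)$ be the number of Hankel singular values of $H_i\Omega_S^{-1}$ that exceed 1.

**Lemma 1.** *For every $S\subseteq\mathcal Y$, $\ \sum_{i\in S}\kappa_i(S)\le r_S(\varepsilon)$.*

**Proof.** Multiplication by $\Omega_S$ is a bijection of $L^2_-$. Hence, for each $i\in S$, there is a subspace $\mathcal V_i\subseteq L^2_-$ of dimension $\kappa_i(S)$ whose nonzero elements satisfy $\|\pi_+H_iw_i\|>\|\Omega_Sw_i\|$.

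For $w_i\in\mathcal V_i$, put $f_i=\pi_+H_iw_i$ and write $H_Sw_i=e_if_i+g_i$, where $e_i$ is the $i$th unit vector. The two terms are orthogonal. By eq. (4), the last inequality reads

$$\|g_i\|^2+\varepsilon^2\|w_i\|^2<\eta^2\|f_i\|^2\qquad(w_i\ne0).$$

Take $w_i\in\mathcal V_i$, not all zero, and put $w=\sum w_i$, $f=\sum e_if_i$ and $g=\sum g_i$. Then $f\ne0$ and $\|f\|^2=\sum\|f_i\|^2$. By the Cauchy–Schwarz inequality,

$$\max\{\|g\|,\ \varepsilon\|w\|\}<\eta\sqrt p\,\|f\|=\frac{\|f\|}{2\gamma^2}. \tag{5}$$

Next, $H_Sw=f+g$ gives $w_S-G_Sw_{S^c}=H_{SS}^{-1}(f+g)$. Here $w_S\in L^2_-$, and $H_{SS}^{-1}f\in L^2_+$ by stability. Applying $\pi_+$ yields

$$-\Gamma_{G_S}w_{S^c}=H_{SS}^{-1}f+\pi_+H_{SS}^{-1}g .$$

Together with eq. (5), this shows that

$$\|\Gamma_{G_S}w_{S^c}\|\ge\frac{\|f\|}\gamma-\gamma\|g\|>\frac{\|f\|}{2\gamma}>\varepsilon\|w_{S^c}\| .$$

So the linear map $(w_i)_{i\in S}\mapsto w_{S^c}$ is injective, and $\Gamma_{G_S}$ has gain greater than $\varepsilon$ on every nonzero element of its range. The range has dimension $\sum\kappa_i(S)$, and the claim follows from the minimax principle. $\square$

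**Lemma 2.** *Let $i\in S$. There are a scalar $d_i$ and rows $L_i,b_i,c_i$, all in $RL_\infty$, such that*

$$d_iH_i=L_i+b_iH_{S\setminus\{i\}}+\varepsilon c_i , \tag{6}$$

$$\deg_+L_i\le\kappa_i(S),\qquad\|L_i\|\le3\gamma,\qquad\|c_i\|\le1,\qquad\|d_i^{-1}\|\le10\gamma^4p .$$

*Moreover $d_i=d_i^-d_i^+$, where $d_i^-$ and its inverse are anti-stable, and $d_i^+$ is bistable with $d_i^+(\infty)=1$ and $\deg d_i^+\le3N$.*

**Proof.** By (F3), $H_i\Omega_S^{-1}=\hat F_i+E_i$ with $\deg_+\hat F_i\le\kappa_i(S)$ and $\|E_i\|\le1$. Put $L_i=\hat F_i\Omega_S=H_i-E_i\Omega_S$. Then $\deg_+L_i\le\kappa_i(S)$ and $\|L_i\|\le\gamma+\sqrt{\gamma^2+\varepsilon^2}\le3\gamma$.

By eq. (4), the matrix

$$J=\rho\begin{bmatrix}H_S\\ \varepsilon I\end{bmatrix}\Omega_S^{-1}$$

satisfies $J^*J=I$. Therefore

$$H_i-L_i=E_iJ^*J\,\Omega_S=\rho E_iJ^*\begin{bmatrix}H_S\\ \varepsilon I\end{bmatrix}=a_iH_i+b_iH_{S\setminus\{i\}}+\varepsilon c_i ,$$

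where $a_i,b_i,c_i$ are the blocks of the row $\rho E_iJ^*$, whose norm is at most $\rho$. This is eq. (6) with

$$d_i=1-a_i=1-\rho^2E_i\,(H_i\Omega_S^{-1})^*. \tag{7}$$

On the imaginary axis and at infinity, $\operatorname{Re}d_i\ge1-\rho$. The bound on $d_i^{-1}$ follows from eq. (3). Also $d_i$ is biproper with winding number zero, so it has as many zeros as poles in the left half-plane. Let $d_i^+$ be the ratio of monic polynomials with these zeros and poles, and put $d_i^-=d_i/d_i^+$.

Finally, $\kappa_i(S)\le\deg_+(H_i\Omega_S^{-1})\le N$, so $\deg_+E_i\le2N$. Since $\deg_+(H_i\Omega_S^{-1})^*\le N$, eq. (7) gives $\deg d_i^+=\deg_+d_i\le3N$. $\square$

The terms $b_iH_{S\setminus\{i\}}$ may have high degree. We remove all of them with one projection. Let $\mathcal Y=S\cup T$ be a partition, let $I_T$ be the $p\times p$ diagonal matrix that selects the rows in $T$, and define

$$\Pi=\begin{bmatrix}H_{\mathcal Y\mathcal Y}^{-1}I_TH\\ 0\end{bmatrix}.$$

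This square matrix is stable and $\|\Pi\|\le\gamma^2$. Since $H\Pi=I_TH$,

$$H_S\Pi=0,\qquad H_T(I-\Pi)=0. \tag{8}$$

**Lemma 3.** *There is $\hat\Pi\in RL_\infty$ with $\deg_+\hat\Pi\le r_S(\varepsilon)+r_T(\varepsilon)$ and $\|\hat\Pi-\Pi\|\le8\gamma^4\varepsilon$.*

**Proof.** Order the coordinates as $T,S,\mathcal U$. Write $G_T=[G_{TS},G_{T\mathcal U}]$, and let $G_{ST}$ consist of the columns $T$ of $G_S$. Put

$$X=\begin{bmatrix}I&G_{TS}&G_{T\mathcal U}\\ G_{ST}&I&0\\0&0&I\end{bmatrix},\qquad X_1=\begin{bmatrix}I&0&0\\ G_{ST}&0&0\\0&0&0\end{bmatrix}. \tag{9}$$

Given a vector $w$, let $x$ agree with $\Pi w$ on $T$ and with $w-\Pi w$ on $S\cup\mathcal U$. Since $\Pi w$ vanishes on $\mathcal U$, eq. (8) gives $X_1x=\Pi w$ and $(X-X_1)x=w-\Pi w$. Hence $X^{-1}$ is the map $w\mapsto x$. It is stable, its norm is at most $1+\gamma^2\le2\gamma^2$, and $\Pi=X_1X^{-1}$.

Approximate $G_S$ and $G_T$ within $\varepsilon$ by (F3), and substitute the approximations in eq. (9) to get $\hat X$ and $\hat X_1$. The two perturbed blocks occupy disjoint rows and columns, so $\|\hat X-X\|\le\varepsilon$ and $\|\hat X_1-X_1\|\le\varepsilon$. As $2\gamma^2\varepsilon\le1/2$, we have $\|\hat X^{-1}\|\le4\gamma^2$. Put $\hat\Pi=\hat X_1\hat X^{-1}$. The error bound follows from

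$$\hat\Pi-\Pi=\big[(\hat X_1-X_1)-\Pi(\hat X-X)\big]\hat X^{-1}.$$

There is a subspace $\mathcal K\subseteq L^2_-$ of codimension at most $r_S(\varepsilon)+r_T(\varepsilon)$ on which the Hankel operators of both approximated blocks vanish. For $x\in\mathcal K$, both $\hat Xx$ and $\hat\Pi\hat Xx=\hat X_1x$ lie in $L^2_-$. Thus $\pi_-\hat X$ maps $\mathcal K$ into $\ker\Gamma_{\hat\Pi}$.

Since $X$ is bistable, the operator $\pi_-X$ on $L^2_-$ has inverse $\pi_-X^{-1}$, of norm at most $2\gamma^2$. Its perturbation $\pi_-\hat X$ is therefore invertible too, and preserves codimension. This bounds the rank of $\Gamma_{\hat\Pi}$. $\square$

The factors $d_i^+$ may vary greatly in size with frequency, so an additive approximation of the scaled rows would not suffice. The next lemma allows a relative one.

**Lemma 4.** *Let $M$ be as in (F4). If $\Delta\in RL_\infty$, $\|\Delta\|\le\theta<1$ and $\deg_+\big(M(I+\Delta)\big)\le k$, then $\nu_{k+1}\le\theta/(1-\theta)$.*

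**Proof.** Let $w\in\ker\Gamma_{M(I+\Delta)}$ and $v=w+\pi_-\Delta w$. Then $Mv=M(I+\Delta)w-M\pi_+\Delta w$. The first term lies in $L^2_-$ and the second in $L^2_+$. Hence

$$\|M^{-1}\pi_+Mv\|=\|\pi_+\Delta w\|\le\theta\|w\|\le\frac\theta{1-\theta}\|v\|.$$

The operator $I+\pi_-\Delta$ is invertible on $L^2_-$, so these $v$ form a subspace of codimension at most $k$. $\square$

We can now describe the construction. For the partition $\mathcal Y=S\cup T$, apply Lemma 2 to the set $S\cup\{i\}$ when $i\in T$, and to the set $T\cup\{i\}$ when $i\in S$. Let $D,D^+,D^-$ be the diagonal matrices with entries $d_i,d_i^+,d_i^-$. Put

$$M=\begin{bmatrix}D^+H\\ [\,0,\ I_m\,]\end{bmatrix},\qquad\theta=260\,\gamma^{10}p^{3/2}\varepsilon. \tag{10}$$

The matrix $M$ is bistable, $M(\infty)=I$, and $\deg M\le3pN+N\le4pN$. Let $\hat M$ be its truncation in (F4) at level $t=\theta/(1-\theta)$. Let $\Sigma_S$ be the network that Proposition 1 builds from the first $p$ rows of $\hat M$.

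**Proposition 4.** *The network $\Sigma_S$ is stable under clamping, and its DSF is within $K\varepsilon$ of $[Q,P]$. Its number of hidden states is at most*

$$k(S)=r_S(\varepsilon)+r_T(\varepsilon)+\sum_{i\in T}\kappa_i(S\cup\{i\})+\sum_{i\in S}\kappa_i(T\cup\{i\}). \tag{11}$$

**Proof.** *Order.* Put $\Pi_i=\Pi$ for $i\in T$ and $\Pi_i=I-\Pi$ for $i\in S$. Define $\hat\Pi_i$ in the same way from $\hat\Pi$. Multiply eq. (6) on the right by $\Pi_i$. By eq. (8), $H_i\Pi_i=H_i$ and the term containing $b_i$ vanishes, so

$$d_iH_i=L_i\Pi_i+\varepsilon c_i\Pi_i. \tag{12}$$

Let $F$ have rows $F_i=L_i\hat\Pi_i$. By Lemmas 2 and 3,

$$\|F_i-d_iH_i\|\le3\gamma\cdot8\gamma^4\varepsilon+2\gamma^2\varepsilon\le26\gamma^5\varepsilon .$$

The matrix $F$ is the product of the block-diagonal matrix with blocks $L_i$ and the block column with blocks $\hat\Pi_i$. The Hankel operator of this column vanishes on $\ker\Gamma_{\hat\Pi}$. Hence $\deg_+F\le k(S)$ by (F1).

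Define

$$\Delta=\begin{bmatrix}H_{\mathcal Y\mathcal Y}^{-1}D^{-1}(F-DH)\\0\end{bmatrix}.$$

Then $\|\Delta\|\le\gamma\cdot10\gamma^4p\cdot26\sqrt p\,\gamma^5\varepsilon=\theta$, and

$$M(I+\Delta)=\begin{bmatrix}(D^-)^{-1}F\\ [\,0,\ I_m\,]\end{bmatrix}.$$

As $(D^-)^{-1}$ is anti-stable, this matrix has $\deg_+$ at most $k(S)$. By Lemma 4, the truncation keeps at most $k(S)$ states.

*Error.* Write $\hat M=M(I+\Delta')$, where $\Delta'$ is stable. We have $pN\theta=0.026\,K\varepsilon/\gamma^2\le0.026$. So (F4) gives

$$\|\Delta'\|\le e^{8pN\theta/(1-\theta)}-1\le10pN\theta=0.26\,K\varepsilon/\gamma^2 .$$

The first $p$ rows of $\hat M$ are $D^+(H+Z)$, where $Z=H\Delta'$ is stable and $\|Z\|\le0.26\,K\varepsilon/\gamma$. Let $\Lambda=\operatorname{diag}(Z_{11},\dots,Z_{pp})$. By Proposition 1, the network $\Sigma_S$ has $\hat H=(I+\Lambda)^{-1}(H+Z)$. Therefore

$$\|\hat H-H\|=\|(I+\Lambda)^{-1}(Z-\Lambda H)\|\le\frac{(1+\gamma)\|Z\|}{0.74}\le K\varepsilon .$$

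*Stability.* The hidden block $A_{22}$ of $\Sigma_S$ is Hurwitz by (F4). Let $S'\subseteq\mathcal Y$. By the Schur complement formula and Proposition 1, the principal submatrix on $S'$ and the hidden states has characteristic polynomial

$$\det(sI-A_{22})\,(s+1)^{|S'|}\,\det(H_{S'S'}+Z_{S'S'})\prod_{i\in S'}d_i^+ .$$

The matrix $H_{S'S'}^{-1}Z_{S'S'}$ is stable with norm at most $0.26$. So this polynomial has no zero in the closed right half-plane. $\square$

**Proof of Theorem 1 b).** The map $(S,i)\mapsto(S\cup\{i\},i)$ is a bijection from the pairs with $i\notin S$ to the pairs $(S',i)$ with $i\in S'$. By Lemma 1,

$$2^{-p}\sum_S\sum_{i\in\mathcal Y\setminus S}\kappa_i(S\cup\{i\})=2^{-p}\sum_{S'}\sum_{i\in S'}\kappa_i(S')\le r(\varepsilon). \tag{13}$$

If $S$ is uniformly distributed, so is $T$. Each of the four terms in eq. (11) therefore has mean at most $r(\varepsilon)$. Some $S$ has $k(S)\le4r(\varepsilon)$, and Proposition 4 applies to it. $\square$

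### 4.2 Algorithm

The projection $\Pi$ appears only in the analysis. The computation needs just the multipliers and one truncation.

**Algorithm 1** Approximate $[Q,P]$ realisation

The data are $[Q,P]$, a bound $\gamma$ as in Assumption 1, a tolerance $\delta$ and a failure probability $\alpha\in(0,1)$. Put $\varepsilon=3\gamma^3\delta$.

*Step 1.* Assign each measured state to $S$ or $T$, independently and with equal probabilities.

*Step 2.* For each $i$, form the set consisting of $i$ and the opposite group, and compute its weight $\Omega$ from eq. (4).

*Step 3.* Approximate $H_i\Omega^{-1}$ by (F3) at level 1. Compute $d_i$ from eq. (7) and extract $d_i^+$.

*Step 4.* Form $M$ from eq. (10) and truncate it by (F4) at level $\theta/(1-\theta)$.

*Step 5.* Build the network from the first $p$ rows by Proposition 1.

*Step 6.* Run Steps 1–5 independently $\lceil(4N+1)\ln(1/\alpha)\rceil$ times, and return a network of least order.

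Each run uses $O(p)$ factorisations, Hankel-norm approximations and truncations, on systems of order $O(pN)$.

**Theorem 2.** *Let Assumption 1 hold, and let $0<\delta\le1/(3\gamma^3K)$. Algorithm 1 returns a network that is stable under clamping and whose DSF is within $3\gamma^3K\delta$ of $[Q,P]$. With probability at least $1-\alpha$, its order is at most*

$$4\,n(\delta)-p .$$

**Proof.** Stability and the error bound hold in every run, by Proposition 4. Put $b=\lceil4r(\varepsilon)\rceil$. Theorem 1 a) gives $b\le4n(\delta)-2p$, since the right side is an integer. Each $G_S$ can be realised on the state space of $H$, so also $b\le4N$.

The nonnegative integer $k(S)$ has mean at most $b$. By Markov's inequality, it exceeds $b$ with probability at most $b/(b+1)\le1-1/(4N+1)$. The probability that this happens in every run is at most $\alpha$. Otherwise the order returned is at most $p+b$. $\square$

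**Remark 2.** Suppose that $[Q,P]$ satisfies the hypotheses of Theorem 2 and is an estimate, with error at most $\delta$, of the DSF of a network with $h$ hidden states. Every set $S$ then certifies $h\ge r_S(3\gamma^3\delta)-|S|$. With probability at least $1-\alpha$, the algorithm returns at most $4h+2p$ hidden states. This upper bound is most informative when $h$ is at least comparable with $p$.

### 4.3 The case of finitely many Markov parameters

Assumption 1 is not needed in this subsection. Let $\ell\in\{1,2,\dots,\infty\}$. For proper matrices, write $F\equiv\hat F$ if $F-\hat F=O(s^{-\ell-1})$ at infinity. For $\ell=\infty$ this means equality.

Let $n^{(\ell)}$ be the least order of a network with $[\hat Q,\hat P]\equiv[Q,P]$. Let $r_S^{(\ell)}$ be the least degree of a matrix $\hat G_S\equiv G_S$, which is the order of a classical minimal partial realisation [15]. Let $r^{(\ell)}$ be the average of $r_S^{(\ell)}$ over all $S$.

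**Theorem 3.** *For every DSF and every $\ell$,*

$$p/2+r^{(\ell)}\le n^{(\ell)}\le p+4\,r^{(\ell)} .$$

**Proof.** The relation $\equiv$ is preserved by sums, by products, and by inversion of matrices that are nonsingular at infinity. Since $H_{SS}(\infty)=I$, the relation $\hat H\equiv H$ implies $\hat G_S\equiv G_S$. Proposition 2 and averaging give the lower bound.

For the upper bound, choose $\hat G_S\equiv G_S$ of least degree for each $S$. Take a row-reduced left coprime polynomial fraction of $\hat G_S$. Its row degrees sum to $r_S^{(\ell)}$ [16]. Divide each row by $s$ raised to its degree. This gives a proper matrix $L=U[I,-\hat G_S]$, where $U$ is proper, $U(\infty)$ is nonsingular, and the McMillan degrees of the rows of $L$ sum to at most $r_S^{(\ell)}$. Moreover,

$$L\equiv UH_{SS}^{-1}H_S .$$

Some term in the expansion of $\det U(\infty)$ is nonzero. We can therefore permute and rescale the rows so that $U(\infty)$ has unit diagonal. Row $i$ then reads

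$$d_iH_i\equiv L_i+b_iH_{S\setminus\{i\}},\qquad d_i(\infty)=1,$$

with $d_i$ and $b_i$ proper. The numbers $\kappa_i(S)=\deg L_i$ satisfy $\sum_{i\in S}\kappa_i(S)\le r_S^{(\ell)}$. These two statements replace Lemmas 2 and 1.

Now fix a partition $\mathcal Y=S\cup T$. Eq. (8) and the identity $\Pi=X_1X^{-1}$ are algebraic and remain valid. Substitute $\hat G_S$ and $\hat G_T$ in eq. (9). The matrices $\hat X$ and $\hat X_1$ have a joint realisation of order $r_S^{(\ell)}+r_T^{(\ell)}$, and $\hat X(\infty)=I$. So $\hat\Pi=\hat X_1\hat X^{-1}$ has at most this degree, and $\hat\Pi\equiv\Pi$.

Define $F$ as in the proof of Proposition 4. The argument for eq. (12) gives $F\equiv DH$. Also $F(\infty)=[I,0]$, and $\deg F$ is bounded by the right side of eq. (11), with $r_S^{(\ell)},r_T^{(\ell)}$ in place of $r_S(\varepsilon),r_T(\varepsilon)$. Proposition 1 turns $F$ into a network of order $p+\deg F$ with $\hat H\equiv H$. Averaging as in eq. (13) completes the proof. $\square$

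For $\ell=\infty$, Theorem 3 bounds the minimal order studied in [3], with no condition on poles or zeros.

## 5 EXAMPLES

This section shows which parts of Theorem 1 cannot be improved. In the first two examples, $\phi$ is a stable, strictly proper scalar function of degree $h$.

**Example 1** (The constant 4). Consider the feedforward loop

$$Q=\begin{bmatrix}0&\phi\\0&0\end{bmatrix},\qquad P=\frac1{s+1}\begin{bmatrix}1-\phi\\1\end{bmatrix}.$$

Assumption 1 holds because $Q$ is stable and strictly triangular. The transfer function is $G_{\{1,2\}}=[1,1]^T/(s+1)$, which shows nothing of $\phi$. The matrix $G_{\{2\}}$ also has degree 1, while $G_{\{1\}}$ has some degree $j\ge h$. Hence $r(\varepsilon)\le(j+2)/4$ for every $\varepsilon$.

Theorem 1 a) with $S=\{1\}$ gives, for all small $\delta$,

$$n(\delta)\ge j+1\ge4r(\varepsilon)-1 .$$

Since $h$ is arbitrary, no constant below 4 is possible in Theorem 1 b), however large $K$ is taken.

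**Example 2** (Shared hidden states). Let $\|\phi\|<1/(2p)$, let $a_1,\dots,a_p\ge1$ be distinct, and consider

$$(s+a_i)y_i=\phi\cdot(y_1+\dots+y_p)+u,\qquad i=1,\dots,p.$$

This network has order $p+h$, so $n(\delta)\le p+h$. Its DSF has $P_i=1/(s+a_i-\phi)$ and $Q_{ij}=\phi P_i$ for $j\ne i$. It is stable with $\|Q\|<1$.

Each row has degree $h+1$, and different rows have no common pole. Thus $N=p(h+1)$. At small thresholds, counting the Hankel singular values of $[Q,P]$, or summing the counts for its rows, gives $p(h+1)$. For $h\gg p$ this is about $p$ times too many.

For nonempty $S$, put $\psi=\sum_{i\in S}1/(s+a_i)$. The clamped response from $u$ to $\sum_{i\in S}y_i$ is $(\psi^{-1}-\phi)^{-1}$, which has degree at least $h-p$. So $r(\varepsilon)\ge(1-2^{-p})(h-p)$ for small $\varepsilon$. Taking $h\gg p\gg1$ shows that the coefficient of $r$ in Theorem 1 a) cannot be replaced by a larger constant.

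**Example 3** (The factor $N$). Let $p=m=1$, $Q=0$, $N$ even, and

$$P=\frac tN\sum_{j=1}^N\frac{a^j}{s+a^j},\qquad0<t\le1 .$$

One can take $\gamma=2$. As $a\to\infty$, all Hankel singular values tend to $t/(2N)$, so $r(t/N)=0$ for large $a$.

A network of order 1 with finite error has as its Nyquist plot the circle with diameter $[0,\hat P(0)]$. But $P(0)=t$, and at frequency $a^{(N+1)/2}$ the value of $P$ tends to $t/2$. For large $a$, the error therefore exceeds $t/5$. Since $t$ can be arbitrarily small, any constant that replaces $K$ must be at least $N/5$ in this example.

## 6 CONCLUSION

For a dynamical structure function that remains stable under clamping, the number of states needed at a given accuracy is determined by the Hankel singular values of randomly clamped transfer functions. The order is determined within a factor of four, and the accuracy within a polynomial factor. A stable network meeting the upper bound can be computed without searching over pole-zero cancellations. The corresponding bounds for partial realisation hold for every dynamical structure function.

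The powers of $p$ and $\gamma$ in $K$ have not been optimised, and absent links are reproduced only up to the stated error. It remains open whether Assumption 1 can be removed from Theorem 1, and whether the additive term $2p$ in Remark 2 can be avoided.

## Appendix A: proofs of Propositions 1, 2 and 3

**Proof of Proposition 1.** Use $(s+1)(sI-A_0)^{-1}=I+(A_0+I)(sI-A_0)^{-1}$. This gives

$$(s+1)F=s[I,0]+[I,0]+C_0B_0+C_0(A_0+I)(sI-A_0)^{-1}B_0=s[I,0]-[W,V].$$

The factor $s+1$ cancels when each row is divided by its diagonal entry. $\square$

**Proof of Proposition 2.** Keep the equations of (1) for $y_S$ and $z$, and regard the other measured states as inputs. This system has $n-p+|S|$ states. Eliminating $z$ gives the rows $S$ of $(sI-W)y=Vu$. Each of these is a nonzero multiple of the corresponding row of $(I-Q)y=Pu$, so the transfer function of the system is $G_S$. $\square$

**Proof of Proposition 3.** In case 1, $A_{22}$ is Hurwitz, so $W$, $V$ and $R$ are stable. The matrix $(sI-W_{SS})^{-1}$ is a block of the resolvent of a Hurwitz matrix and is stable too. Taking $S=\{i\}$ shows that $(sI-R)^{-1}$ is stable. The proper matrices

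$$H=(sI-R)^{-1}[sI-W,-V],\qquad H_{SS}^{-1}=(sI-W_{SS})^{-1}(sI-R_{SS})$$

are therefore stable. A strict Lyapunov inequality with a diagonal solution passes to every principal submatrix, and every Hurwitz Metzler matrix satisfies one.

Cases 2 and 3 follow from the small-gain theorem. In case 3, the Neumann series bounds the perturbed inverses by $2\gamma_0$. $\square$

## References

[1] J. Gonçalves and S. Warnick. Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks. *IEEE Transactions on Automatic Control*, 53(7), 2008.

[2] Y. Yuan, G.-B. Stan, S. Warnick and J. Gonçalves. Robust dynamical network structure reconstruction. *Automatica*, 47(6), 2011.

[3] Y. Yuan, K. Glover and J. Gonçalves. On minimal realisations of dynamical structure functions. arXiv:1409.0072, 2014.

[4] Y. Yuan, A. Rai, E. Yeung, G.-B. Stan, S. Warnick and J. Gonçalves. A minimal realization technique for the dynamical structure function of a class of LTI systems. *IEEE Transactions on Control of Network Systems*, 4(2), 2017.

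[5] V. M. Adamjan, D. Z. Arov and M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Mathematics of the USSR-Sbornik*, 15, 1971.

[6] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *International Journal of Control*, 39(6), 1984.

[7] H. Sandberg and R. M. Murray. Model reduction of interconnected linear systems. *Optimal Control Applications and Methods*, 30(3), 2009.

[8] E. Yeung, J. Gonçalves, H. Sandberg and S. Warnick. Network structure preserving model reduction with weak a priori structural information. *IEEE Conference on Decision and Control*, 2009.

[9] G. A. Latham and B. D. O. Anderson. Frequency-weighted optimal Hankel-norm approximation of stable transfer functions. *Systems & Control Letters*, 5, 1985.

[10] M. Green. A relative error bound for balanced stochastic truncation. *IEEE Transactions on Automatic Control*, 33(10), 1988.

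[11] K. Zhou, J. C. Doyle and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

[12] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *Innovations in Theoretical Computer Science*, 2015.

[14] U. Feige, V. S. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.

[15] R. E. Kalman. On minimal partial realizations of a linear input/output map. In *Aspects of Network and System Theory*. Holt, Rinehart and Winston, 1971.

[16] T. Kailath. *Linear Systems*. Prentice Hall, 1980.
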